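# AUDIT: Fixed-Confidence Causal Learning Under Arbitrary Confounding in $\widetilde\Theta(p^{3/2})$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of certifying all direct effects of a linear structural equation model on $p$ variables from single-node interventions, when hidden confounders, feedback and weak edges cannot be ruled out. We propose AUDIT, a polynomial-time algorithm that is $(\epsilon,\delta)$-correct over all well-posed linear models with centered finite-variance noise. It is given no bound on any parameter. On Gaussian DAG models with bounded parameters and out-degree at most $d$, it stops after $\widetilde O((p^{3/2}+pd/\epsilon^2)\log(1/\delta))$ samples. It has the same rate on stable Gaussian models of bounded degree with confounding and cycles. For fixed $\delta$, we prove a lower bound that matches up to logarithms. Its $p^{3/2}$ term applies to every adaptive algorithm, even at the empty graph. At that instance the usual max–min game predicts order $p$ samples and is solved, up to a constant, by a balanced allocation. We show that every balanced algorithm needs $\widetilde\Omega(p^2)$ samples.

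## 1 Introduction

A stopping rule for causal discovery promises that the reported model is correct with a prescribed probability. That promise depends on the assumptions behind it. In a gene-perturbation screen, for example, one expects unmeasured regulators, feedback loops and many weak effects, and valid bounds on them are rarely available. The experimenter therefore needs to know: **how many samples does it take to stop with a guarantee that survives all of these, and how should the samples be spread over the variables?**

Existing results do not answer this question. Xu and Zhang (2026) formulated fixed-confidence learning of edge weights from single-node interventions, starting without data. Their algorithm FOCUS requires an acyclic graph, independent Gaussian noise and known parameter bounds, including a minimum edge strength. Its sample bound is asymptotic in $\delta$ and exceeds their lower bound by a factor of at least $(pA_{\max})^{2p-2}$. Its implementation enumerates all $p!$ orders. They leave latent confounding open. Hyttinen et al. (2012) showed that one intervention per node identifies a linear model with cycles and confounding, but identifiability does not say when to stop.

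The difficulty is that interventions measure total effects, and direct effects are obtained by inverting the matrix of total effects. Perturbations too small to detect in any one column can change the inverse completely. A valid stopping rule must exclude them from the data. We find the cost of doing so and a design that attains it.

**Contributions.** **1) A $p^{3/2}$ lower bound.** Every algorithm that is valid under confounding needs $\widetilde\Omega(p^{3/2})$ interventions at every nondegenerate acyclic Gaussian model with bounded variances. Balanced algorithms need $\widetilde\Omega(p^2)$. **2) An unbalanced design.** We rank the nodes at random and sample them in inverse proportion to rank. Two independent such experiments suffice to test an operator norm with constant confidence. **3) Distribution-free stopping.** A comparison with control samples makes the test valid for every noise law. **4) Matching upper bounds.** AUDIT attains the lower bound up to logarithms. Its guarantee covers the whole parameter class of Xu and Zhang, including dense, unfaithful and exponentially ill-conditioned models.

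## 2 Related Work

**Causal discovery with cycles and confounding.** Hütter and Rigollet (2020) give fixed-budget Frobenius-norm rates for sparse linear cyclic models. They assume independent unit-variance Gaussian noise and equal sample sizes across experiments. Hou et al. (2026) infer ancestral graphs from single-target interventions under latent variables, with asymptotic error control. The obstacles to uniformly valid inference are well known for observational discovery (Robins et al., 2003; Zhao, 2026) and for weak instruments (Dufour, 1997). We quantify how many experiments overcome such an obstacle. Like Anderson and Rubin (1949), we test a proposed equation by checking whether its residual responds to the instruments.

**Fixed-confidence learning.** Elahi et al. (2024) and Xu and Zhang (2026) follow the max–min approach of Garivier and Kaufmann (2016). Simchowitz et al. (2017) showed for bandits that this approach can miss costs that arise at moderate confidence. Our algorithm proposes a model and then verifies it, as in Karnin (2016). Requiring validity on a large class and speed on a smaller one is also the idea of testable learning (Rubinfeld and Vasilyan, 2023).

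**Tools.** Our design adapts the precision sampling of Andoni et al. (2011), which estimates a sum from terms measured to random precisions. We apply it on both sides of a Gram matrix. One of our candidate estimators is the constrained $\ell_1$ inverse of Cai et al. (2011). The lower bound uses the second-moment method (Ingster and Suslina, 2003).

## 3 Problem Formulation

**Notation.** For a matrix $M$, we write $M_k$ for its $k$th column and $\operatorname{diag}(M)$ for its diagonal part. Its largest Euclidean row norm is $\rho(M)$, its largest Euclidean column norm is $b(M)$, and its largest absolute entry is $\|M\|_{\max}$. The $k$th basis vector is $\mathbf 1_k$. Throughout, $0<\epsilon\le1$, $0<\delta\le1/10$, and
$$L:=\log(2p),\qquad L_\delta:=\log\big(2p\log(3/\epsilon)/\delta\big).$$
The positive constants $c,C$ depend only on the class parameters in Definition 3.1, and never on $p,d,\epsilon,\delta$. A tilde hides powers of $L$ and $\log\log(1/\epsilon)$.

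### 3.1 Linear Causal Model and Interventions

Let $\mathcal M$ be the class of models
$$X=AX+e$$
in which $A$ has zero diagonal and $e$ has any centered law on $\mathbb R^p$ with finite second moments. We require only that $B:=I-A$ and its principal submatrices of order $p-1$ be invertible, so that each experiment has a unique outcome. Cycles are allowed. Dependence among the coordinates of $e$ represents hidden confounding.

Each round uses a fresh copy of $e$. Passive observation returns $X^0:=B^{-1}e$. The intervention $\operatorname{do}(X_k=u)$, with $u\in[-1,1]$, replaces equation $k$ by $X_k=u$. Define the total-effect matrix and its inverse by
$$T:=B^{-1}\operatorname{diag}(B^{-1})^{-1},\qquad W:=T^{-1}=\operatorname{diag}(B^{-1})B.$$
Under the intervention, $BX-e$ is a multiple of $\mathbf 1_k$. Hence the outcome is
$$X=X^0+(u-X^0_k)\,T_k, \tag{1}$$
where $X^0$ is not observed. For acyclic models, $W=B$.

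**Definition 3.1 (Model classes).** Let $1\le d<p$. These subclasses of $\mathcal M$ appear in the analysis. AUDIT does not know their parameters.

- $\Theta_d$ contains the DAG models of out-degree at most $d$ with independent Gaussian noise, noise variances in $[\sigma_{\min}^2,\sigma_{\max}^2]$, and nonzero weights of magnitude in $[\beta_{\min},A_{\max}]$. The class of Xu and Zhang is $\Theta_{p-1}$.
- $\mathcal S_d$ contains the models with in-degree and out-degree at most $d$, $\|A\|_{\rm op}\le r<1$, and Gaussian noise of covariance $\Sigma\preceq\sigma_{\max}^2I$. Cycles, confounding and arbitrarily weak edges are allowed.
- $\mathcal G$ contains all acyclic models with nonsingular, possibly correlated, Gaussian noise. Such a model is *regular* if $\Sigma\succeq\sigma_{\min}^2I$ and $\operatorname{Var}(X^0_k)\le v_{\max}$ for all $k$.

### 3.2 Fixed-Confidence Learning

An algorithm chooses experiments adaptively, possibly at random. It stops after $\tau$ samples and returns $\widehat A$. Let $N_k$ be its number of interventions on node $k$.

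**Definition 3.2 ($(\epsilon,\delta)$-correctness).** An algorithm is $(\epsilon,\delta)$-correct over a class if every model in that class satisfies
$$\mathbb P\big(\tau<\infty,\ \|\widehat A-A\|_{\max}<\epsilon\big)\ge1-\delta .$$

If all nonzero weights have magnitude at least $2\epsilon$, thresholding $\widehat A$ at $\epsilon$ also recovers the graph. This gives the joint guarantee of Xu and Zhang in their regime $\epsilon\le\beta_{\min}/2$.

### 3.3 Information-Theoretic Limit

**Theorem 3.3 (Lower bound).** Let $p\ge C$, and let an algorithm be $(\epsilon,\delta)$-correct over $\mathcal G$. At every regular model:

(a) $\mathbb P\big(\sum_kN_k>c\,p^{3/2}/L^3\big)\ge1/2$.

(b) $\mathbb P\big(\max_kN_k>c\,p/L^3\big)\ge1/2$.

(c) $\mathbb E[\tau]\ge c\,p\,\epsilon^{-2}\log(1/\delta)$.

Moreover, for each $d$, some model in $\Theta_d$ has $\mathbb E[\tau]\ge c\,pd\,\epsilon^{-2}\log(1/\delta)$.

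The alternatives behind (a) and (b) have the same observational law as the true model. They contain a chain of $O(\log p)$ layers, each of which amplifies a signal along a secret direction. Every intervention has only a faint additional effect, yet a direct effect changes by $2\epsilon$. Appendix A.5 shows that known bounds on the weights and noise variances do not remove the cost in (a).

**Remark 3.4 (The max–min game).** Take $A=0$ and $\Sigma=I$. The max–min information rate against $\mathcal G$ has order $\epsilon^2/p$, and a balanced allocation attains this order (Appendix A.5). The resulting lower bound is only $O(p\epsilon^{-2}\log(1/\delta))$. For fixed $\epsilon$ and $\delta$, part (a) exceeds it by a factor $\widetilde\Omega(\sqrt p)$. By part (b), any *balanced* algorithm, meaning one with $\max_kN_k=O(\tau/p)$, needs $\Omega(p^2/L^3)$ samples.

**Our goal.** We seek one efficient algorithm that is correct over all of $\mathcal M$ and meets Theorem 3.3.

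## 4 AUDIT: Certifying a Causal Model by Unbalanced Sampling

AUDIT works in stages. Each stage proposes candidates for $W$ and tests them on fresh data. Correctness depends only on the test.

### 4.1 Reducing Accuracy to Two Norms

A *candidate* is a matrix $V$ with nonzero diagonal entries. Its estimate and its tolerance are
$$A(V):=I-\operatorname{diag}(V)^{-1}V,\qquad 
\eta(V):=\frac{\epsilon\,\min_j|V_{jj}|}{10\,\|I-A(V)\|_{\max}\,b(V)}\le 1 .$$
When $\operatorname{diag}(VT)$ is invertible, its *error matrix* is
$$E:=VT\operatorname{diag}(VT)^{-1}-I.$$
The entry $E_{jk}$ measures how much the proposed equation $j$ is violated when node $k$ is moved.

**Proposition 4.1 (Two-norm reduction).** If $\rho(E)\le\eta(V)$ and $\|E^{\mathsf T}E\|_F\le1/4$, then $\|A(V)-A\|_{\max}\le\epsilon/2$.

The second condition gives $\|E\|_{\rm op}\le1/2$. We use $\|E^{\mathsf T}E\|_F$ because it can be both made small and tested with $\widetilde O(p^{3/2})$ samples.

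### 4.2 The Intervention Allocation

Let $J:=\lceil\log_2(200p)\rceil$. A *screen* of depth $m$ draws a uniform permutation $\pi$ of $[p]$ and sets $w_k:=p/\pi(k)$. For each node $k$, it collects $J$ *treated* batches under $\operatorname{do}(X_k=1)$ and $J$ *control* batches under passive observation. Each of these batches has $\lceil mw_k\rceil$ samples. A screen uses $O(mpL^2)$ samples.

**Lemma 4.2 (Maxima detect sums).** For every $x\in[0,\infty)^p$,
$$\mathbb P\Big(\max_kw_kx_k<\tfrac14\|x\|_1\Big)<\frac1{20},\qquad 
\mathbb E\Big[\sum_kw_kx_k\Big]\le2L\|x\|_1 .$$

### 4.3 A Distribution-Free Test

A *trial* consists of two independent screens. Fix a candidate $V$. For a treated or control batch attached to node $k$, with mean $\bar X$, put $y:=V\bar X$. The batch has *pivot* $y_k$ and *residual*
$$\phi(y):=\sqrt{w_k}\;\frac{y-y_k\mathbf 1_k}{\max\{1,|y_k|\}} .$$
The denominator is needed because the multiplier in (1) can be exponentially large. The trial *passes for row $j$* if three checks hold.

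- **(P)** In both screens, all control pivots have magnitude at most $1/4$, and every node has a treated pivot of magnitude at least $1/2$.
- **(R)** Every residual satisfies $|\phi_j|\le\eta(V)/16$.
- **(G)** Every residual $\phi$ of the first screen and every residual $\phi'$ of the second satisfy $|\langle\phi,\phi'\rangle|\le2^{-10}$.

**Lemma 4.3 (Soundness).** Take any model in $\mathcal M$, any candidate and any $m$. Suppose that, for each $j$, a trial passes for row $j$ with probability at least $4/5$. Then $E$ is defined, $\rho(E)\le\eta(V)$, and $\|E^{\mathsf T}E\|_F\le1/4$.

The hidden $X^0$ in a treated batch has the same law as a control batch. If controls usually pass the checks, so does this hidden noise. The proof therefore needs no tail bound.

**Lemma 4.4 (Completeness).** Suppose that $e$ is Gaussian, $\|\operatorname{Cov}(VX^0)\|_{\rm op}\le C_0$, and $|(VT)_{kk}|\ge3/4$ for all $k$. There are $c_1,C_1>0$, depending only on $C_0$, such that a trial passes for any given row with probability at least $9/10$ whenever
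$$\rho(E)^2\le \frac{c_1\eta(V)^2}{L},\qquad \|E^{\mathsf T}E\|_F\le \frac{c_1}{L},\qquad m\ge C_1L\big(\sqrt p+\eta(V)^{-2}\big).$$

### 4.4 Candidate Estimation

A *pilot* of depth $m=2^i$ collects $J$ batches of size $m$ under each $\operatorname{do}(X_k=1)$, and two observational samples of size $mp$. Let column $k$ of $\widehat T$ be the first batch mean for node $k$. We form the following candidates, discarding any that are undefined or have a zero diagonal entry.

1. **Inverse.** Take $V=\widehat T^{-1}$.
2. **Regression.** Let $\widehat\Omega$ be the inverse second-moment matrix of the first observational sample. For node $j$, choose among its batches the vector $z=\widehat\Omega\bar X$ with the largest $|z_j|$. Declare $k\ne j$ a parent of $j$ if $|z_k|>\epsilon|z_j|$. Regress each node on its declared parents in the second observational sample, obtaining $\widetilde A$. Take $V=I-\widetilde A$.
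3. **Sparse.** For each $\lambda,\lambda'\in\{2^{-1},\dots,2^{-i}\}$, let row $j$ of $\widetilde V$ minimize $\|x\|_1$ subject to $\|\widehat T^{\mathsf T}x-\mathbf 1_j\|_\infty\le\lambda$. Obtain $V$ by zeroing the entries of magnitude at most $\lambda'$.

There are at most $3i^2$ candidates.

**Lemma 4.5 (Candidate quality).** With probability at least $9/10$, some candidate satisfies the hypotheses of Lemma 4.4 in each of these cases:

(a) the model is in $\Theta_d$, $\epsilon\le\beta_{\min}/2$, and $m\ge CL(\sqrt p+d/\epsilon^2)$;

(b) the model is in $\mathcal S_d$ and $m\ge Cd^4L^2(\sqrt p+1/\epsilon^2)$.

### 4.5 Stopping Rule and the Complete Algorithm

> **Algorithm 1: AUDIT.** Input: $p,\epsilon,\delta$.
>
> For $i=1,2,\dots$:
> 1. Set $m=2^i$ and $R_i=\lceil200\log(30p\,i^4/\delta)\rceil$.
> 2. Run a pilot of depth $m$ and form its candidates.
> 3. Run $R_i$ fresh trials of depth $m$, shared by all candidates.
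> 4. Accept $V$ if, for every row $j$, at least $85\%$ of the trials pass for row $j$.
> 5. If some $V$ is accepted, return $A(V)$.

The algorithm uses only matrix operations and linear programs. Their number and size are polynomial in $p$ and the number of samples.

## 5 Theoretical Guarantees

**Theorem 5.1 (Fixed-confidence correctness).** AUDIT terminates almost surely on every model in $\mathcal M$ and is $(\epsilon,\delta)$-correct over $\mathcal M$.

The bound on the probability of a wrong answer uses no moments of $e$. It uses (1) only through the fact that $X-X^0$ is a multiple of $T_k$. That bound therefore also holds for imperfect interventions of unknown strength, provided they alter only the targeted equation.

**Theorem 5.2 (Expected stopping time).**

(a) For every model in $\Theta_d$ and every $\epsilon\le\beta_{\min}/2$,
$$\mathbb E[\tau]\le C\Big(p^{3/2}+\frac{pd}{\epsilon^2}\Big)L^3L_\delta .$$

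(b) For every model in $\mathcal S_d$,
$$\mathbb E[\tau]\le Cd^4\Big(p^{3/2}+\frac{p}{\epsilon^2}\Big)L^4L_\delta .$$

**Remark 5.3 (Comparison with the lower bound).** Fix $\delta$ and take $\epsilon$ as in Theorem 5.2. Among algorithms that are correct over $\mathcal M$, or just over $\mathcal G$, the optimal worst-case expected stopping time on $\Theta_d$ is
$$\boxed{\ \widetilde\Theta\big(p^{3/2}+pd/\epsilon^2\big)\ }$$
for every $d$. For bounded $d$, AUDIT is optimal up to logarithms at each individual regular model of $\Theta_d\cup\mathcal S_d$. When $d/\epsilon^2\ge\sqrt p$, the worst-case bounds on $\Theta_d$ also match in $\delta$.

The next result identifies the $p^{3/2}$ term as the cost of excluding an undetected hub, that is, a node whose outgoing weights have large Euclidean norm.

**Proposition 5.4 (A known bound on hubs).** Given a number $\bar b$, modify AUDIT by omitting (G) and replacing $b(V)$ with $\bar b\max_j|V_{jj}|$ in $\eta(V)$. The resulting algorithm is $(\epsilon,\delta)$-correct over the models in $\mathcal M$ with $b(B)\le\bar b$. On those that lie in $\Theta_{p-1}$, with $\epsilon\le\beta_{\min}/2$, it satisfies $\mathbb E[\tau]\le Cp\,\bar b^{2}\epsilon^{-2}L^3L_\delta$.

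## 6 Conclusion

Direct effects in a linear system can be certified without assuming acyclicity, causal sufficiency, Gaussian noise or a minimum edge strength. On regular bounded-degree models in the classes above, the cost at fixed accuracy and confidence is $p^{3/2}$ up to logarithms. Attaining it requires very unequal replication across nodes.

Several questions remain. We have not determined the logarithmic factors, the optimal dependence of the $p^{3/2}$ term on $\delta$, or the best power of $d$ on $\mathcal S_d$. The fast rates are proved only for Gaussian noise. The constants are not optimized, and we report no experiments.

## Appendix A. Proof of Theorem 3.3

### A.1 Reduction to Gaussian probes

Fix a regular model $\theta$ and order its nodes so that $T$ is unit lower triangular. For a strictly lower triangular matrix $E$, define a model $\theta_E\in\mathcal G$ by
$$B^E:=(I+E)^{-1}B,\qquad e^E:=(I+E)^{-1}e .$$
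It has the same $X^0=Te$ as $\theta$, and its total-effect matrix is $T(I+E)$. By (1), its outcome under $\operatorname{do}(X_k=u)$ is
$$T(e+g\mathbf 1_k+gE_k),\qquad g:=u-(Te)_k. \tag{2}$$

A *probe* $(k,h)$ returns $z=hE_k+\zeta$, where $\zeta\sim\mathcal N(0,I)$ is fresh. One probe simulates (2), without knowledge of $E$, as follows.

1. Draw $e^*\sim\mathcal N(0,\Sigma-\sigma_{\min}^2I)$ and $\zeta^*\sim\mathcal N(0,I)$ privately. Set $\tilde e_j=e^*_j+\sigma_{\min}\zeta^*_j$ for $j\le k$.
2. Compute $g=u-(T\tilde e)_k$, which involves only these coordinates.
3. Probe $(k,g/\sigma_{\min})$ and set $\tilde e_j=e_j^*+\sigma_{\min}z_j$ for $j>k$.

The column $E_k$ vanishes on coordinates $j\le k$. Hence $\tilde e=e+gE_k$ with $e\sim\mathcal N(0,\Sigma)$, and $T(\tilde e+g\mathbf 1_k)$ has law (2). Observational samples need no probe.

### A.2 A hidden amplifier

Let $H=\lceil3\log_2p\rceil$ and $q=\lfloor p/(H+1)\rfloor$. Take consecutive blocks $S_0,\dots,S_H$ of $q$ nodes each. Let $f_i$ be supported on $S_i$, with independent uniform entries $\pm q^{-1/2}$. Put
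$$E=\lambda\sum_{i=1}^Hf_if_{i-1}^{\mathsf T}.$$
The $f_i$ are orthonormal, so
$$(B^E-B)T=(I+E)^{-1}-I=\sum_{0\le i'<i\le H}(-\lambda)^{i-i'}f_if_{i'}^{\mathsf T}. \tag{3}$$
At $\lambda=2$, this matrix has an entry of magnitude $2^H/q\ge p^2$. Regularity gives $\|T\|_{\max}\le\sqrt{v_{\max}}/\sigma_{\min}$. Thus $\|B^E-B\|_{\max}\ge cp\ge2$ for large $p$. By continuity, each sign pattern admits a $\lambda\in(0,2]$ with
$$\|B^E-B\|_{\max}=2\epsilon.$$
Fix such a choice for each pattern. This defines a prior on $E$.

### A.3 Proof of parts (a) and (b)

Under $\theta$, each $g$ is conditionally Gaussian given the past, with mean in $[-1,1]$ and variance at most $v_{\max}$. With probability at least $0.99$, the first $p^2$ probes therefore all satisfy $h^2\le\Lambda:=CL$.

Run the algorithm through the simulation. Abort before any probe that has $h^2>\Lambda$ or exceeds the budget. The budget is $n=cp^{3/2}/L^3$ probes in total for (a), and $M=cp/L^3$ probes per column for (b). Output 1 if the algorithm stops, unaborted, with $\|\widehat A-A\|_{\max}<\epsilon$.

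Suppose the claim fails. This test then outputs 1 with probability at least $0.5-0.1-0.01=0.39$ when $E=0$. For every $E$ in the prior, it outputs 1 with probability at most $0.1$. We show that so large a gap is impossible.

Draw all private randomness in advance. Each probe, and the decision to make no more, is then a function of that randomness and the earlier answers. In case (b), append one probe per column that raises its total $\sum h^2$ to exactly $M\Lambda$, and ignore the answers.

The likelihood ratio of the transcript under $E$ against $0$ is
$$\mathcal L_E=\exp\Big(\sum_t\big[h_t\langle z_t,E_{k_t}\rangle-\tfrac12h_t^2\|E_{k_t}\|_2^2\big]\Big).$$
The number of probes is bounded, so $\mathbb E_0\mathcal L_E=1$ for every matrix $E$. For independent draws $E,E'$ from the prior,
$$\mathcal L_E\mathcal L_{E'}=\mathcal L_{E+E'}\exp(Z),\qquad Z:=\sum_th_t^2\langle E_{k_t},E'_{k_t}\rangle .$$
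Put $\omega_i=\langle f_i,f_i'\rangle$ and $\Psi=\sum_{i=0}^H\omega_i^2$. For $k\in S_{i-1}$ with $1\le i\le H$,
$$\langle E_k,E'_k\rangle=\lambda\lambda'f_{i-1}(k)f'_{i-1}(k)\,\omega_i ,$$
and all other columns vanish. In case (a), the inequality $x\le0.1+2.5x^2$ gives
$$Z\le\frac{4n\Lambda}{q}\sqrt\Psi\le0.1+40\Big(\frac{n\Lambda}{q}\Big)^2\Psi .$$
In case (b),
$$Z=M\Lambda\lambda\lambda'\sum_{i=1}^H\omega_{i-1}\omega_i\le4M\Lambda\Psi .$$
Let $\mu=q/(20(H+1))$. For small enough $c$, both cases give $Z\le0.1+\mu\Psi$ on every transcript.

The $\omega_i$ are independent averages of $q$ random signs. For a standard normal $\gamma$,
$$\mathbb E\exp(\mu\omega_i^2)=\mathbb E\exp(\sqrt{2\mu}\,\gamma\omega_i)\le\mathbb E\exp(\mu\gamma^2/q)=(1-2\mu/q)^{-1/2}\le\exp(2\mu/q).$$
The chi-square divergence of the mixture from the null therefore satisfies
$$1+\chi^2=\mathbb E_{E,E'}\mathbb E_0[\mathcal L_E\mathcal L_{E'}]\le\mathbb E\exp(0.1+\mu\Psi)\le\exp(0.2).$$
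The total variation distance is at most $\sqrt{\chi^2}/2<0.24$. This contradicts the gap of $0.29$. ∎

### A.4 Proof of part (c) and the bound on $\Theta_d$

Assume $\mathbb E_\theta[\tau]<\infty$, since otherwise there is nothing to prove. We use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1; Xu and Zhang, 2026, Lemma B.1). It states that the expected sum of the one-step KL divergences up to $\tau$ is at least the binary KL divergence between the two probabilities of any event determined by time $\tau$.

Fix $k<p$ and a vector $x$ with $x_p=0$ and $x^{\mathsf T}B_k=2\epsilon$. Take $E=\mathbf 1_px^{\mathsf T}$. Then $B^E=B-\mathbf 1_px^{\mathsf T}B$, so entry $(p,k)$ changes by $2\epsilon$. By Appendix A.1 and data processing, an intervention on $l$ has KL divergence at most $x_l^2(1+v_{\max})/(2\sigma_{\min}^2)$. Passive observation has divergence zero. Hence
$$\sum_lx_l^2\,\mathbb E_\theta[N_l]\ge c\log(1/\delta). \tag{4}$$
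Taking $x=2\epsilon\mathbf 1_k$ and summing over $k<p$ proves (c).

For the last claim, let $d'=\min\{d,p-2\}$. Place $\lfloor(p-1)/(d'+1)\rfloor$ disjoint stars in $[p-1]$, each with a root and $d'$ children. Use weights $\beta_{\min}$ and noise variances $\sigma_{\min}^2$. This model lies in $\Theta_d$ and is regular with $v_{\max}=(1+\beta_{\min}^2)\sigma_{\min}^2$.

For a root $k$, let $x$ equal $-2\epsilon/(d'\beta_{\min})$ on its children and zero elsewhere. By (4), these children receive at least $c\,d'^2\epsilon^{-2}\log(1/\delta)$ interventions in expectation. Summing over the stars finishes the proof. ∎

### A.5 Two facts about the empty graph

Let $A=0$ and $\Sigma=I$.

**The information rate.** Give weight $1/2$ to observation and $1/(2p)$ to each $\operatorname{do}(X_k=1)$. Consider an alternative in $\mathcal G$ with observational covariance $\Gamma$, total effects $I+E$, and some weight of magnitude at least $\epsilon$. Its weight matrix is $I-(I+E)^{-1}$, so $\|E\|_F>\epsilon/3$.

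If $\|\Gamma\|_{\rm op}>2$, the observational divergence exceeds $0.09$. Otherwise, under $\operatorname{do}(X_k=1)$, the mean shifts by $E_k$ and the alternative covariance has norm at most $2(1+\|E_k\|_2^2)$. The weighted divergence is then at least
$$\frac1{8p}\sum_k\frac{\|E_k\|_2^2}{1+\|E_k\|_2^2}\ge\frac1{8p}\cdot\frac{\|E\|_F^2}{1+\|E\|_F^2}\ge\frac{\epsilon^2}{80p}.$$
The alternatives $E=2\epsilon\mathbf 1_p\mathbf 1_k^{\mathsf T}$ bound the rate of every design by $C\epsilon^2/p$. This proves the claim in Remark 3.4.

**Bounded alternatives.** Fix $\epsilon$ and let $p$ be large. Part (a) still holds if correctness is required only on models in $\mathcal G$ with weights of magnitude at most $4\epsilon$ and noise variances in $[1,1+22\epsilon^2]$.

To see this, choose $k\in S_0$ that receives, in expectation under the null, at most $n/q$ of the first $n$ interventions. In Appendix A.2, set $f_0=\mathbf 1_k$ and $\lambda=2$. End the chain at the first $i$ with $2^i\ge2\epsilon\sqrt q$. By (3), the largest weight has magnitude in $[2\epsilon,4\epsilon]$. Each row of weights has squared norm at most $\frac43(4\epsilon)^2$, which gives the variance bound.

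In Appendix A.3, also abort before $k$ is probed more than $100n/q$ times. This reduces the gap to $0.28$ and multiplies the bound $(4n\Lambda/q)\sqrt\Psi$ by at most $101$. The same contradiction follows with a smaller $c$. ∎

## Appendix B. Proof of Proposition 4.1

Put $F:=\operatorname{diag}(VT)W$. Then $V=(I+E)F$ and $B_{jk}=F_{jk}/F_{jj}$. Since $\|E\|_{\rm op}^2\le\|E^{\mathsf T}E\|_F\le1/4$,
$$b(F)\le2b(V). \tag{5}$$
Write $a=\|I-A(V)\|_{\max}\ge1$ and $\nu=\min_j|V_{jj}|$. By Cauchy–Schwarz,
$$\|F-V\|_{\max}=\|EF\|_{\max}\le\rho(E)\,b(F)\le\frac{\epsilon\nu}{5a}.$$
In particular, $|F_{jj}|\ge4\nu/5$. Therefore
$$\Big|B_{jk}-\frac{V_{jk}}{V_{jj}}\Big|
=\frac{\big|(F_{jk}-V_{jk})-(V_{jk}/V_{jj})(F_{jj}-V_{jj})\big|}{|F_{jj}|}
\le\frac{2a\cdot\epsilon\nu/(5a)}{4\nu/5}=\frac\epsilon2 .\qquad∎$$

## Appendix C. Proofs of Lemmas 4.2–4.4

Write $G:=E^{\mathsf T}E$ and $\eta:=\eta(V)$. Primes refer to the second screen.

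### C.1 Proof of Lemma 4.2

The second claim follows from $\mathbb E w_k=\sum_{t\le p}1/t\le2L$.

For the first, assume $x\ne0$, scale so that $\|x\|_1=4$, and put $n_k=\lfloor px_k\rfloor$. The event is that $\pi(k)>n_k$ for all $k$. Relabel so that $n_1\ge n_2\ge\cdots$, and reveal the ranks in this order. The probability is either zero or
$$\prod_{k=1}^p\frac{p-n_k-k+1}{p-k+1}\le\prod_{k=1}^p\Big(1-\frac{n_k}p\Big)\le\exp(-3)<\frac1{20},$$
because $\sum_kn_k\ge3p$. ∎

### C.2 Proof of Lemma 4.3

Fix $j$. The *twin* of a treated batch is the batch of unobserved vectors $X^0$ in (1). In the first screen, let $Y$, $\Xi$ and $\Xi_*$ be the collections of treated, control and twin batches.

For a collection $U$ from the first screen and $U'$ from the second, let $\mathcal F(U,U')$ be the event that all checks involving only $U$ and $U'$ hold. Twins are checked as though they were controls.

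Given the permutations, the two screens are independent, and each screen's twins have the same law as its controls. Replacing controls by twins therefore does not change the probability of $\mathcal F(U,U')$. Each of the events
$$\mathcal F(Y,Y'),\quad\mathcal F(\Xi_*,Y'),\quad\mathcal F(Y,\Xi_*'),\quad\mathcal F(\Xi_*,\Xi_*')$$
thus has probability at least $4/5$. Their intersection has probability at least $1/5$.

Work on this intersection. For each node $k$, choose a treated batch with $|y_k|\ge1/2$. Let $\xi=V\bar X^0$ come from its twin. Since $|\xi_k|\le1/4$,
$$|y_k-\xi_k|\ge\tfrac14\max\{1,|y_k|\}.$$
By (1), $y-\xi$ is a multiple of column $k$ of $VT$. Hence $(VT)_{kk}\ne0$ and
$$y-\xi=(y_k-\xi_k)(\mathbf 1_k+E_k).$$
Removing coordinate $k$ gives
$$\sqrt{w_k}\,E_k=\alpha_1\phi(y)-\alpha_2\phi(\xi),\qquad|\alpha_1|,|\alpha_2|\le4.$$
The same holds in the second screen. Checks (R) and (G) now give, for all $k,l$,
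$$w_kE_{jk}^2\le\eta^2/4,\qquad w_kw'_lG_{kl}^2\le(64\cdot2^{-10})^2=2^{-8}. \tag{6}$$

Apply Lemma 4.2 to the first permutation with $x_k=E_{jk}^2$, and again with $x_k=\sum_lG_{kl}^2$. Let $k^*$ be the maximizer in the latter application. Conditionally on the first permutation, apply the lemma to the second with $x_l=G_{k^*l}^2$. Except with probability less than $3/20$,
$$\max_kw_kE_{jk}^2\ge\tfrac14\sum_kE_{jk}^2,\qquad\max_{k,l}w_kw'_lG_{kl}^2\ge\tfrac1{16}\|G\|_F^2. \tag{7}$$
Since $3/20<1/5$, some outcome satisfies both (6) and (7). The matrix $E$ is deterministic, so $\sum_kE_{jk}^2\le\eta^2$ and $\|G\|_F\le1/4$. This holds for every $j$. ∎

### C.3 Proof of Lemma 4.4

Fix $j$. For a batch attached to node $k$, equation (1) gives $y=\xi+s(VT)_k$, where $\xi=V\bar X^0$. Here $s=1-\bar X^0_k$ for a treated batch and $s=0$ for a control. Put $\psi=\sqrt{w_k}(\xi-\xi_k\mathbf 1_k)$.

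Given the permutations, the $4pJ$ vectors $\psi$ are independent centered Gaussians with covariance at most $C_0I/m$. In this proof, $C$ depends only on $C_0$. Consider three events.

1. With probability at least $0.99$, every batch satisfies
$$|\xi_k|\le\tfrac14,\quad|\psi_j|\le C\sqrt{L/m},\quad|\langle\psi,E_l\rangle|\le C\|E_l\|_2\sqrt{L/m}\ \text{ for all }l,$$
and every pair from different screens satisfies $|\langle\psi,\psi'\rangle|\le C\sqrt{pL}/m$. These follow from Gaussian tails and a union bound. For the last one, condition on $\psi'$ and use $\|\psi'\|_2\le C\sqrt{p/m}$.

2. By Lemma 4.2 and Markov's inequality, with probability at least $0.95$, in both screens and for all $k,l$,
$$w_kE_{jk}^2\le CL\rho(E)^2,\quad w_k\|E_k\|_2^2\le CL\sqrt p\,\|G\|_F,\quad w_kw_l'G_{kl}^2\le CL^2\|G\|_F^2.$$
The middle bound uses $\operatorname{tr}G\le\sqrt p\|G\|_F$.

3. Each treated batch has $s\ge1$ with probability at least $1/2$. So with probability at least $1-2p2^{-J}\ge0.99$, every node has such a batch in both screens.

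Suppose all three events hold. A batch with $s\ge1$ has $|y_k|\ge3/4-1/4$, so (P) holds. For every batch,
$$|s(VT)_{kk}|=|y_k-\xi_k|\le2\max\{1,|y_k|\}.$$
Every residual therefore has the form $\alpha_1\psi+\alpha_2\sqrt{w_k}E_k$ with $|\alpha_1|\le1$ and $|\alpha_2|\le2$. It follows that
$$|\phi_j|\le C\big(\sqrt{L/m}+\sqrt L\,\rho(E)\big),$$
$$|\langle\phi,\phi'\rangle|\le C\Big(\frac{\sqrt{pL}}m+\sqrt{\frac{L^2\sqrt p\,\|G\|_F}{m}}+L\|G\|_F\Big).$$
For small $c_1$ and large $C_1$, these imply (R) and (G). ∎

## Appendix D. Proof of Lemma 4.5

### D.1 The regression candidate

Order the nodes topologically. Put $n=mp$ and $b=b(B)\le\sqrt{1+dA_{\max}^2}$. We use the following bound (Davidson and Szarek, 2001). With probability at least $1-2\exp(-t^2/2)$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$.

**Parent sets.** Let $\widehat\Sigma$ be the second-moment matrix of the noise in the first observational sample. Then $\widehat\Omega=B^{\mathsf T}\widehat\Sigma^{-1}B$. With probability at least $0.99$,
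$$\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_{\rm op}\le C/\sqrt m.$$
A batch for node $j$ has $B\bar X=\bar e+s\mathbf 1_j$ with $s=1-\bar X_j^0$. Thus $z_k=B_k^{\mathsf T}\widehat\Sigma^{-1}(s\mathbf 1_j+\bar e)$, where $\bar e$ is independent of $\widehat\Sigma$. Outside a further event of probability $0.01$, all batches and all $k$ satisfy
$$|\sigma_j^2z_k-sB_{jk}|\le\gamma(1+|s|),\qquad\gamma:=Cb\sqrt{L/m}.$$
For $m\ge Cb^2L/\epsilon^2$, we have $\gamma\le\epsilon/(12(1+A_{\max}))$.

With probability at least $0.99$, each node has a batch with $s\ge1$. That batch has $\sigma_j^2|z_j|\ge5/6$. So does the selected batch, which forces $|s|\ge1/2$ for it. Hence the selected batch satisfies $|\sigma_j^2z_k/s-B_{jk}|\le3\gamma$ for all $k$, and
$$|z_k/z_j-B_{jk}|\le\frac{3\gamma(1+A_{\max})}{1-3\gamma}\le\frac\epsilon3.$$
Since $\beta_{\min}\ge2\epsilon$, all declared parent sets are correct.

**Error matrix.** Condition on this outcome, which is independent of the second observational sample. The matrix $VT-I=(A-\widetilde A)T$ is strictly lower triangular, so it equals $E$.

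Let $\mathbf N$ be the $n\times p$ noise matrix of the second sample. Let $\Pi_j$ project onto the span of the data columns of the parents of $j$. The least-squares equations give
$$-\mathbf NE^{\mathsf T}=Q,\qquad Q_j:=\Pi_j\mathbf N_j.$$
The projection $\Pi_j$ has rank at most $p$. Both $\Pi_j$ and the columns $Q_k$ with $k<j$ depend only on $\mathbf N_1,\dots,\mathbf N_{j-1}$. Hence $\|Q_j\|_2^2/\sigma_j^2$ is chi-square with at most $p$ degrees of freedom, and
$$\mathbb E\|Q_j\|_2^4\le3\sigma_{\max}^4p^2,\qquad\mathbb E\langle Q_k,Q_j\rangle^2=\sigma_j^2\,\mathbb E\|\Pi_jQ_k\|_2^2\le\sigma_{\max}^4p\quad(k<j).$$
So $\mathbb E\|Q^{\mathsf T}Q\|_F^2\le4\sigma_{\max}^4p^3$. By Markov's inequality, chi-square tails and the singular-value bound, with probability at least $0.97$,
$$\|Q^{\mathsf T}Q\|_F\le Cp^{3/2},\qquad b(Q)^2\le Cp,\qquad\mathbf N^{\mathsf T}\mathbf N\succeq cnI.$$
On this event, $0\preceq cn\,EE^{\mathsf T}\preceq Q^{\mathsf T}Q$. Comparing diagonals and eigenvalues gives
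$$\rho(E)^2\le C/m,\qquad\|E^{\mathsf T}E\|_F=\|EE^{\mathsf T}\|_F\le C\sqrt p/m. \tag{8}$$

Finally, $V=(I+E)B$ has unit diagonal and $VX^0=(I+E)e$. For the stated $m$, (8) gives $\|E\|_{\rm op}\le1$ and $\|V-B\|_{\max}\le\rho(E)b\le1$. Thus $\eta(V)\ge c\epsilon/b$ and $\|\operatorname{Cov}(VX^0)\|_{\rm op}\le4\sigma_{\max}^2$. With (8), this verifies all hypotheses of Lemma 4.4. ∎

### D.2 The sparse candidate

For $x=B^{-1}\mathbf 1_k$, we have
$$x_k=x^{\mathsf T}Bx\ge(1-r)\|x\|_2^2\ge(1-r)/4.$$
Also $\|B^{-1}\|_{\rm op}\le1/(1-r)$. Hence $W_{kk}\ge c$, and $T$, $W$ and $\operatorname{Cov}(X^0)$ have operator norm at most $C$. Each row and column of $W$ has at most $d+1$ nonzero entries, so its $\ell_1$ norm is at most $C\sqrt d$.

By (1), the columns of $\Delta:=\widehat T-T$ are centered Gaussians with covariance at most $CI/m$. With probability at least $0.99$,
$$\max\{\|\Delta\|_{\max},\|W\Delta\|_{\max}\}\le\lambda_0:=C\sqrt{L/m}.$$
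Take a grid value $\lambda\in[\lambda_0,2\lambda_0]$. The rows of $W$ are feasible, so the rows of $\widetilde V$ have $\ell_1$ norm at most $C\sqrt d$. Therefore
$$\|\widetilde VT-I\|_{\max}\le\lambda+\|\widetilde V\Delta\|_{\max}\le C\sqrt d\,\lambda_0.$$
Multiplying on the right by $W$ gives $\|\widetilde V-W\|_{\max}\le\lambda_1:=Cd\lambda_0$.

Take a grid value $\lambda'\in[\lambda_1,2\lambda_1]$. Both grid values exist because $1/m\le\lambda_0\le\lambda_1\le1/2$. After thresholding, $V-W$ is supported on the support of $W$, with entries of magnitude at most $3\lambda_1$. Hence
$$\|V-W\|_{\rm op}\le3(d+1)\lambda_1\le Cd^2\sqrt{L/m}.$$
For the stated $m$, it follows that $|(VT)_{kk}|\ge3/4$, $\eta(V)\ge c\epsilon$, $\|\operatorname{Cov}(VX^0)\|_{\rm op}\le C$, and $\|E\|_{\rm op}^2\le Cd^4L/m$. The remaining hypotheses follow from $\rho(E)\le\|E\|_{\rm op}$ and $\|E^{\mathsf T}E\|_F\le\sqrt p\|E\|_{\rm op}^2$. ∎

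## Appendix E. Proof of Theorem 5.1

Condition on the pilot of stage $i$. The trials are then independent and identically distributed. By Hoeffding's inequality, a passing frequency deviates from its mean by at least $0.05$ in a given direction with probability at most
$$\exp(-R_i/200)\le\frac{\delta}{30p\,i^4}. \tag{9}$$

Suppose a candidate has $\|A(V)-A\|_{\max}\ge\epsilon$. By Proposition 4.1 and Lemma 4.3, some row has passing probability below $4/5$. So (9) bounds the probability that this candidate is accepted. The total probability of a wrong answer is at most
$$\sum_{i\ge1}3i^2\cdot\frac{\delta}{30p\,i^4}<\delta.$$

Call a candidate *good* if every row has passing probability at least $9/10$. By (9) and a union bound over rows, a good candidate is accepted with probability at least $29/30$.

Now fix a model in $\mathcal M$. As $m\to\infty$ and $V\to W$, the vector $y$ converges in probability to $\mathbf 1_k$ for treated batches and to $0$ for controls. Also $w_k\le p$ and $\eta(V)\to\eta(W)>0$. So all candidates in some neighborhood of $W$ are good for all large $m$.

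Since $\widehat T^{-1}\to W$ in probability, every sufficiently late stage stops with probability at least $3/4$. The stages use independent data, so $\tau<\infty$ almost surely. ∎

## Appendix F. Proofs of Theorem 5.2 and Proposition 5.4

**Proof of Theorem 5.2.** Stage $i$ uses at most $n_i:=C2^ipL^2R_i$ samples. Let $i_*$ be the first stage whose depth meets the relevant bound in Lemma 4.5. By Lemmas 4.4 and 4.5, each stage $i\ge i_*$ has a good candidate with probability at least $9/10$. It therefore stops with probability at least $\frac9{10}\cdot\frac{29}{30}>\frac34$. Hence
$$\mathbb E[\tau]\le\sum_{i\le i_*}n_i+\sum_{t\ge1}4^{-t}n_{i_*+t}\le C2^{i_*}pL^2R_{i_*}.$$
Since $i_*\le C\log(2p/\epsilon)$, we have $R_{i_*}\le CL_\delta$. Substituting the two depths from Lemma 4.5 proves (a) and (b). ∎

**Proof of Proposition 5.4.** Without (G), Appendix C.2 still shows that $E$ is defined and $\rho(E)\le\eta(V)$. The modified tolerance satisfies $\eta(V)\le1/(10\bar b)$.

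Appendix B used the bound on $\|E^{\mathsf T}E\|_F$ only to obtain (5). To replace it, let $f=\max_j|F_{jj}|$. Since $F=\operatorname{diag}(F)B$, we have $b(F)\le f\bar b$. The diagonal of $F=V-EF$ gives
$$f\le\max_j|V_{jj}|+f/10.$$
Thus $b(F)\le2\bar b\max_j|V_{jj}|$. Correctness now follows as in Appendices B and E.

In Appendix C.3, checks (P) and (R) need only $|(VT)_{kk}|\ge3/4$, bounded variances of the coordinates of $VX^0$, the bound on $\rho(E)$, and $m\ge CL/\eta(V)^2$. For $m\ge CL\bar b^{2}/\epsilon^2$, Appendix D.1 recovers the parent sets and gives $\operatorname{diag}(VT)=I$ and $\rho(E)^2\le C/m$. It follows that $\|V-B\|_{\max}\le1$, that $\eta(V)\ge c\epsilon/\bar b$, and that each coordinate of $VX^0$ has variance at most $\sigma_{\max}^2(1+\rho(E)^2)$. The regression candidate is therefore good with probability at least $9/10$. Summing over stages as above gives the stated bound. ∎
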